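# The Exact Convergence Rate of Projection-free Parallel Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel quadratic programming (PQP) is a multiplicative update for convex quadratic programs on the non-negative cone, applied to model predictive control by Di Cairano, Brand and Bortoff. Their main theorem asserts convergence when a shift matrix makes the update minimize a majorant of the cost. In this paper we weaken this hypothesis and determine the rate exactly. We assume that a solution exists and that the shift is symmetric, non-negative, and satisfies a condition implied by the original one. The zero shift qualifies if the solution set is bounded and the Hessian has positive diagonal. The Hessian may be singular.

From every positive start, the iterates converge to a solution, and $h^2$ times the cost error at iteration $h$ tends to the value of an explicit quadratic program defined at the limit. This value is zero exactly when the convergence is linear. It is zero whenever some solution is strictly complementary and, if the linear term has no zero entry, only then. For bounded solution sets we also prove explicit iteration bounds for PQP with a periodic projection-free line search.

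**Index Terms:** model predictive control, quadratic programming, multiplicative updates, convergence rate.

## I. Introduction

Linear model predictive control (MPC) computes each control move by solving a convex quadratic program (QP). On embedded hardware the solver must be short and its running time predictable. Dual gradient projection methods meet both requirements [2]. Multiplicative updates are an alternative that keeps the dual variables positive without projections.

The PQP update was introduced in [3] and developed for MPC in [1]. Theorem 1 of [1] states that PQP converges to an optimum if a shift matrix $\phi$ makes a certain auxiliary function majorize the cost. The argument given there excludes non-optimal fixed points inside the cone but not on its boundary, and we do not rely on it. Remark 3 of [1] asserts a linear rate, and a bound on the number of iterations is left as future work.

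For non-negative Hessians and negative linear terms, PQP with $\phi=0$ is the image space reconstruction algorithm [4], whose convergence was proved in [5]. Its rate is linear if the limit is strictly complementary and the reduced Hessian is positive definite, and can be sublinear without strict complementarity [6]. Related updates for positive definite Hessians of mixed signs are studied in [7], [8]. Strict complementarity of the limit is known to govern the rate of replicator dynamics [9], [10]. Rate bounds at boundary solutions are also available for first-order interior methods [11] and Bregman methods [12]. Most recently, [13] proved convergence of bounded entropic Bregman iterates for subanalytic costs, with a linear rate under strict complementarity and a Łojasiewicz condition. These results do not cover general PQP, whose denominators vary with the iterate and may vanish at the limit.

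In this paper we prove, under a hypothesis weaker than that of [1] (Assumption 1), that the iterates converge and

$$\lim_{h\to\infty}h^2\big(J(z_{(h)})-J^*\big)=\max_{v\in\mathcal C}\Big(W'v-\tfrac12v'Hv\Big).$$

Here $\mathcal C$ is the critical cone at the limit, and $W$ collects the denominators of the update at the degenerate indices. If $W=0$ the convergence is linear, and otherwise the limit above is positive. Thus no intermediate rate occurs. We need neither uniqueness of the solution, nor bounded level sets, nor non-vanishing denominators. It follows that one strictly complementary solution suffices for linear convergence from every positive start, and that one thresholding step gives a linear rate in the remaining cases. For bounded solution sets, we also give iteration bounds for the line search variant of [1].

We use the matrix inequality of [14], error bounds in the manner of [15], and the Łojasiewicz length argument [16]. Our Lyapunov function in rescaled variables is modeled on the quadratic potential of symmetric Lotka–Volterra systems [17].

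Section II contains the convergence results. Section III applies them to MPC, Section IV gives closed-form case studies, and Section V concludes.

*Notation:* Vector inequalities, $|x|$, and the positive and negative parts $X^+,X^-\ge0$ are componentwise. The prime denotes transposition, $\succeq$ the semidefinite order, $H^\dagger$ the pseudoinverse, and $\|\cdot\|$ the Euclidean or spectral norm. We write $x_i$ for a component, $x_I$ for a subvector, and $x_{(h)}$ for an iterate. The iteration index is dropped when clear. Constants in $O(\cdot)$ may depend on the data and the initial point.

## II. Parallel Quadratic Programming on the Non-negative Cone

For a symmetric $H\succeq0$ with $L=\|H\|$, and $F\in\mathbb R^n$, consider

$$\min_{z\ge0}\ J(z)=\tfrac12z'Hz+F'z. \tag{1}$$

Define

$$N(z)=(H^-+\phi)z+F^-,\qquad D(z)=(H^++\phi)z+F^+, \tag{2}$$

so that $g=\nabla J(z)=D-N$. From $z_{(0)}>0$, PQP iterates

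$$z_i\leftarrow z_i\,\frac{N_i(z)}{D_i(z)},\qquad i=1,\dots,n. \tag{3}$$

The step is $d=-K^{-1}g$, where $K=K(z)=\operatorname{diag}(D_i/z_i)$.

**Assumption 1.** Problem (1) has a solution. The matrix $\phi$ is symmetric with non-negative entries, and $H_{ii}+\phi_{ii}>0$ for all $i$. Moreover, at least one of the following holds:

(a) the solution set is bounded;

(b) $v'\phi v>0$ for every nonzero $v\ge0$ with $Hv=0$.

*Remark 1:* In [1] it is required instead of (a) or (b) that $K(z)\succeq H$ for all $z>0$, with symmetry of $\phi$ used in the proofs. This implies (b). Indeed, if $v$ violates (b), then $\phi$ vanishes on all pairs of indices in the support of $v$. For $i$ in the support we have $H_{ii}>0$ and $[Hv]_i=0$, so $H_{ij}<0$ for some $j$ in the support. Let $z_i=z_j\to\infty$ with the other components fixed. The quadratic form of $K-H$ at the difference of the $i$th and $j$th unit vectors tends to $2H_{ij}<0$, a contradiction. Condition (b) also holds for $\phi=\epsilon I$ with any $\epsilon>0$.

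If $N_i$ is identically zero, then every solution has $z_i=0$, and the first update sets $z_i=0$. We delete such indices in advance. By symmetry this does not change the other numerators, so all iterates are positive.

All solutions have the same gradient $g^*\ge0$. With $A=\{i:g_i^*>0\}$, the solution set is $\{x\ge0:Hx+F=g^*,\ x_A=0\}$. For $z\ge0$ and a solution $\bar z$, put $e=z-\bar z$ and $\delta=J(z)-J^*$. Then

$$\delta={g^*}'z+\tfrac12e'He,\qquad g'e=2\delta-{g^*}'z\in[\delta,2\delta], \tag{4}$$

and hence

$$\|g-g^*\|=\|He\|\le\sqrt{2L\delta},\qquad \|z_A\|=O(\delta). \tag{5}$$

We use two facts on finite systems of linear equations and inequalities. By Farkas' lemma, a system whose residual tends to zero along some sequence is solvable. By Hoffman's bound [18], the distance from a point to the solution set of a solvable system is at most a constant times its residual, and the constant depends only on the coefficient matrix.

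### A. Convergence of the iterates

Write $\delta_h=J(z_{(h)})-J^*$, $\Delta_h=\delta_h-\delta_{h+1}$, and

$$E_h=d'Kd=\sum_i\frac{z_ig_i^2}{D_i}=\sum_i|g_i||d_i|.$$

If some $\delta_h$ is zero, then $g=0$ and the sequence is constant from there on. All claims are then trivial, so we exclude this case. Under Assumption 1 we prove that:

1. each step decreases the cost by a fixed fraction of $E_h$;
2. the gradients converge, and then so do the iterates;
3. the sequence $h(z_{(h)}-z^*)$ has finite total dissipation;
4. the argument for the gradients, applied to this rescaled sequence, identifies the rate.

**Lemma 1.** There is $\theta>0$ such that, for all $z>0$ with $J(z)\le J(z_{(0)})$ and all $x\in\mathbb R^n$,

$$x'Kx-\tfrac12x'Hx\ge\theta\,x'Kx. \tag{6}$$

If $K\succeq H$, one can take $\theta=1/2$.

*Proof:* From $2|x_ix_j|\le x_i^2z_j/z_i+x_j^2z_i/z_j$ we obtain

$$x'Kx\ge|x|'(H^++\phi)|x|+\sum_iF_i^+x_i^2/z_i.$$

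Also $x'Hx\le|x|'(H^++H^-)|x|$. Thus

$$2x'Kx-x'Hx\ge|x|'(H+2\phi)|x|+2\sum_iF_i^+x_i^2/z_i.$$

In case (b), the right side is at least $c\|x\|^2$ for some $c>0$, by compactness. In case (a), the level set is bounded, say $z_i\le b$. The form $v'Hv+(2/b)\sum_iF_i^+v_i^2$ is positive for nonzero $v\ge0$, since otherwise $Hv=0$ and $F'v\le0$, and the solution set would contain a ray. So the same lower bound holds. As $x'Hx\le L\|x\|^2$, (6) follows with $\theta=c/(c+L)$. The last claim is immediate. ∎

Since $\Delta_h=d'Kd-\frac12d'Hd$ and $K_{ii}\ge H_{ii}+\phi_{ii}$, the iterates remain in the level set and

$$\Delta_h\ge\theta E_h,\qquad \|d_{(h)}\|^2=O(E_h),\qquad \sum_hE_h<\infty. \tag{7}$$

**Lemma 2.** Let $x_{(h)}$ be any sequence in $\mathbb R^n$, and let $\gamma_{(h)}=Hx_{(h)}+b$ for a fixed vector $b$. Suppose that $\gamma_{(h)}$ is bounded, $x_{(h+1)}-x_{(h)}\to0$, and

$$\sum_h|\gamma_{(h)}|'\,|x_{(h+1)}-x_{(h)}|<\infty. \tag{8}$$

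Then $\gamma_{(h)}$ converges.

*Proof:* Choose a cluster point $\bar\gamma$ with the largest number of nonzero components, and let $I$ be its support. Choose $\eta>0$ so that $|\gamma_i|\ge\eta$ for all $i\in I$ and all $\gamma$ in the closed ball $\mathcal B$ of radius $\eta$ about $\bar\gamma$. Every cluster point in $\mathcal B$ has support exactly $I$. Hence the components outside $I$ tend to zero along the terms that lie in $\mathcal B$.

If $u_I=0$ and $[Hu]_{I^c}=0$, then $u'Hu=0$ and so $Hu=0$. By linear algebra there is therefore a constant $C$ with

$$\|Hu\|\le C\big(\|u_I\|+\|[Hu]_{I^c}\|\big)\quad\text{for all }u.$$

Suppose $\gamma_{(h)},\dots,\gamma_{(k)}\in\mathcal B$ and take $u=x_{(k)}-x_{(h)}$. Then $\|u_I\|$ is at most $1/\eta$ times the tail of (8). Thus $\|\gamma_{(k)}-\gamma_{(h)}\|\le\epsilon_h$, where $\epsilon_h\to0$ does not depend on $k$.

Take $h$ large along a subsequence converging to $\bar\gamma$. Since the increments tend to zero, this bound gives $\gamma_{(k+1)}\in\mathcal B$. By induction the bound holds for all $k\ge h$, which proves convergence. ∎

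The next lemma is a form of the conformal decomposition of [19].

**Lemma 3.** Let $I\supseteq A$. For each $e\in\mathbb R^n$ there is $\tilde e$ such that

$$H\tilde e=He,\qquad \tilde e_I=e_I,\qquad -e^-\le\tilde e\le e^+,$$

and $\|\tilde e\|\le C(\|He\|+\|e_I\|)$, with $C$ independent of $e$. Moreover, $\nabla J(z)'\tilde e=\nabla J(z)'e$ for all $z$.

*Proof:* The displayed system is solved by $e$, and the origin satisfies its inequalities. Apply Hoffman's bound at the origin. Finally, $e-\tilde e$ is orthogonal to $g^*$ and to the range of $H$. ∎

For $e=z-\bar z$ with $z>0$ and $\bar z$ a solution, (4) and the Cauchy–Schwarz inequality give

$$\delta^2\le(g'\tilde e)^2\le E\sum_iD_i\tilde e_i^2/z_i. \tag{9}$$

**Lemma 4.** The iterates converge to a solution $z^*$. With $\ell_h=\sum_{j\ge h}\sqrt{\Delta_j}$,

$$\delta_h=O(h^{-2}),\qquad \sum_{j\ge h}\|d_{(j)}\|=O(\ell_h),\qquad \ell_h=O(h^{-1/2}).$$

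*Proof:* By (5), (7) and Lemma 2, $g_{(h)}$ converges to some $\bar g$. Also (7) gives $\|z_{(h)}\|=O(\sqrt h)$, and so $D_i=O(\sqrt h)$.

Suppose $\bar g_i\ne0$. Then $\sum_h|d_i|<\infty$, so $z_i$ converges. Its limit is zero, since otherwise $E_h$ would be at least of order $h^{-1/2}$. If $\bar g_i<0$, then $z_i$ is positive and eventually increasing, which is impossible. So $\bar g\ge0$. By Farkas' lemma, some $x\ge0$ satisfies $Hx+F=\bar g$ and $x_i=0$ whenever $\bar g_i>0$. This $x$ is optimal. Hence $\bar g=g^*$, $z_A\to0$, and $\delta_h\to0$ by (4).

We claim that for all large $h$ there is a solution $\bar z\le2z_{(h)}$. Otherwise, take a subsequence of exceptions along which every component converges in $[0,\infty]$. Let $I\supseteq A$ index the components that tend to zero. The system $x\ge0$, $Hx+F=g^*$, $x_I=0$ has vanishing residual along the subsequence. So it has solutions at distance $o(1)$ from $z_{(h)}$. These are optimal and eventually at most $2z_{(h)}$, a contradiction.

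For this $\bar z$, we have $|e|\le z$. Lemma 3 with $I=A$ gives $|\tilde e|\le z$ and $\|\tilde e\|=O(\sqrt\delta)$. By (9) and (7),

$$\delta_h^{3/2}=O\big((1+\|z_{(h)}\|)\Delta_h\big). \tag{10}$$

Concavity gives $\Delta_h\delta_h^{-3/4}\le4(\delta_h^{1/4}-\delta_{h+1}^{1/4})$. Hence

$$\sqrt{\Delta_h}=O\Big((1+\|z_{(h)}\|)^{1/2}\big(\delta_h^{1/4}-\delta_{h+1}^{1/4}\big)\Big). \tag{11}$$

Since $\|d_{(h)}\|=O(\sqrt{\Delta_h})$, the increase of $(1+\|z_{(h)}\|)^{1/2}$ in one step is $O(\delta_h^{1/4}-\delta_{h+1}^{1/4})$. So the iterates are bounded. Summing (11) gives $\ell_h=O(\delta_h^{1/4})$, and the iterates converge to a solution. Finally,

$$\delta_{h+1}^{-1/2}-\delta_h^{-1/2}\ge\frac{\Delta_h}{2\delta_h^{3/2}},$$

and by (10) the right side is bounded below by a positive constant. Thus $\delta_h=O(h^{-2})$. ∎

### B. The exact rate

Let $z^*$ be the limit, $S=\{i:z_i^*>0\}$ its support, and $Z=\{i:z_i^*=g_i^*=0\}$ its set of degenerate indices. Define

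$$W_i=\begin{cases}D_i(z^*),&i\in Z,\\0,&i\notin Z,\end{cases}\qquad \mathcal C=\{v:v_A=0,\ v_Z\ge0\}, \tag{12}$$

$$\Gamma=\sup_{v\in\mathcal C}\Big(W'v-\tfrac12v'Hv\Big). \tag{13}$$

Finiteness of $\Gamma$ is part of what we prove. Partition the indices into $A$, $V=\{i:W_i>0\}$, and $B=S\cup(Z\setminus V)$. From now on, $e=z_{(h)}-z^*$.

For $i\in A$, the ratio $N_i/D_i$ tends to a limit below one. Together with Lemma 4 and (5), this gives, for some $\rho<1$,

$$\|z_A\|+\|d_A\|=O(\rho^h),\qquad \|e\|=O(\ell_h)=O(h^{-1/2}),\qquad \|He\|=O(h^{-1}). \tag{14}$$

In particular, $g_i=[He]_i=O(h^{-1})$ for $i\notin A$. Moreover,

$$D_ie_i/z_i=W_i+O(\|e\|)\qquad(i\notin A). \tag{15}$$

For $i\in S$ this holds because $z_i$ is bounded away from zero. For $i\in Z$ the left side is $D_i$.

**Lemma 5.** We have $\sigma_h:=W'z_{(h)}=O(h^{-1})$. Hence $\|z_V\|=O(h^{-1})$ and $\|d_V\|=O(h^{-2})$.

*Proof:* Since $g_i=-D_id_i/z_i$, (14) and (15) give

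$$g'e=\sigma_h-\sigma_{h+1}+O(\|e\|\|d\|)+O(\rho^h).$$

Sum from $h$ to infinity, using $\sigma_h\to0$, (4) and Lemma 4. This gives

$$\sigma_h\le2\sum_{j\ge h}\delta_j+O(\ell_h^2)+O(\rho^h)=O(h^{-1}).\qquad∎$$

**Lemma 6.** Let

$$E_h^B=\sum_{i\in B}\frac{z_ig_i^2}{D_i},\qquad R_h=\sum_{i\in V}\frac{z_i(hg_i-W_i)^2}{W_i}.$$

Then the sequences $h^2E_h^B$, $R_h$, $h^2\|d_{(h)}\|^2$ and $\|e_{(h)}\|^2$ are summable.

*Proof:* Split $d=x+y$, with $x$ supported on $B$ and $y$ on $A\cup V$. Then $\|x\|^2=O(E_h^B)$ and $\|y\|=O(h^{-2})$. Applying (6) to $x$,

$$\Delta_h\ge\theta E_h^B+y'Ky-O(h^{-2}\|x\|)-O(h^{-4}).$$

Use Young's inequality and $D_i=W_i+O(h^{-1/2})$ on $V$ to obtain

$$\Delta_h\ge\frac\theta2E_h^B+\sum_{i\in V}\frac{z_ig_i^2}{W_i}-O(h^{-7/2}). \tag{16}$$

With $T_h=\sum_{i\in V}z_ig_i$, we also have

$$\sigma_h-\sigma_{h+1}=\sum_{i\in V}\frac{W_i}{D_i}z_ig_i=T_h+O(h^{-5/2}). \tag{17}$$

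Apply Lemma 3 with $I=A\cup V$. By (14) and Lemma 5, $\|\tilde e\|=O(h^{-1})$. By (4),

$$2\delta_h=T_h+\sum_{i\in B}g_i\tilde e_i+O(\rho^h).$$

Since $|\tilde e|\le|e|$ and $W_B=0$, (15) gives

$$\sum_{i\in B}D_i\tilde e_i^2/z_i=O(\|e\|\|\tilde e\|)=O(h^{-3/2}).$$

Young's inequality now yields

$$2h\delta_h\le hT_h+\frac\theta4h^2E_h^B+O(h^{-3/2}). \tag{18}$$

Consider $\Psi_h=h(h-1)\delta_h-(h-1)\sigma_h$, which is bounded by Lemmas 4 and 5. From (16)–(18),

$$\begin{aligned}\Psi_{h+1}-\Psi_h&=2h\delta_h-h(h+1)\Delta_h-\sigma_h+h(\sigma_h-\sigma_{h+1})\\&\le-\frac\theta4h^2E_h^B-\sum_{i\in V}z_i\Big(\frac{h^2g_i^2}{W_i}-2hg_i+W_i\Big)+O(h^{-3/2})\\&=-\frac\theta4h^2E_h^B-R_h+O(h^{-3/2}).\end{aligned}$$

So $h^2E_h^B$ and $R_h$ are summable, and hence so is $h^2\|d_{(h)}\|^2$. The last claim follows from Hardy's inequality [20],

$$\sum_{h\ge1}\Big(\sum_{j\ge h}a_j\Big)^2\le4\sum_{j\ge1}j^2a_j^2,$$

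with $a_j=\|d_{(j)}\|$. ∎

**Lemma 7.** The supremum (13) is attained at some $w$, $\Gamma=\frac12w'Hw$, and $hHe_{(h)}\to Hw$.

*Proof:* Put $x_{(h)}=he_{(h)}$ and $\gamma_{(h)}=Hx_{(h)}-W$. By (14), $\gamma_{(h)}$ is bounded, and $\gamma_i=hg_i-W_i$ for $i\notin A$. The increment

$$s=x_{(h+1)}-x_{(h)}=e+(h+1)d$$

tends to zero by Lemma 6. We verify (8) on each index set.

- For $i\in A$, $|\gamma_is_i|=O(h\rho^h)$.
- For $i\in V$,
$$s_i=z_i\Big(1-\frac{(h+1)g_i}{D_i}\Big)=-z_i\Big(\frac{\gamma_i}{W_i}+O(h^{-1/2})\Big), \tag{19}$$
so $|\gamma_is_i|\le R_h+O(h^{-3/2})$.
- For $i\in B$, we have $(h+1)|\gamma_id_i|\le2h^2E_h^B$. By (15),
$$|\gamma_ie_i|\le h^2z_ig_i^2/D_i+D_ie_i^2/z_i\le h^2E_h^B+O(\|e\|^2).$$

All these bounds are summable. By Lemma 2, $\gamma_{(h)}$ converges to some $\bar\gamma$.

For $i\in S$, $\gamma_i^2=O(h^2E_h^B)$, so $\bar\gamma_i=0$. For $i\in Z$, we have $x_i=hz_i>0$, and

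$$x_i\gamma_i^2/h=z_i\gamma_i^2=O(R_h+h^2E_h^B)$$

is summable. If $\bar\gamma_i\ne0$, then $x_i$ converges by (8), and its limit must therefore be zero. If $\bar\gamma_i<0$, then $x_i$ is eventually increasing: for $i\in V$ by (19), and for $i\in Z\setminus V$ because $g_i<0$. This is impossible, so $\bar\gamma_Z\ge0$.

The linear system

$$w\in\mathcal C,\qquad Hw-W=\bar\gamma,\qquad w_i=0\ \text{ for all } i\in Z\text{ with }\bar\gamma_i>0$$

has vanishing residual along $x_{(h)}$, so it has a solution $w$. Then $\bar\gamma'v\ge0=\bar\gamma'w$ for all $v\in\mathcal C$, which is the optimality condition for (13). Finally, $\bar\gamma'w=0$ means $W'w=w'Hw$. ∎

**Lemma 8.** If $W=0$, then $\delta_h=O(\Delta_h)$ and $\ell_h=O(\sqrt{\delta_h})$.

*Proof:* Apply Lemma 3 with $I=A$, so that $\|\tilde e\|=O(\sqrt{\delta_h})$. By (5), (15), and $\sqrt{\delta_h}\le\ell_h$,

$$\sum_iD_i\tilde e_i^2/z_i=O(\delta_h+\|e\|\|\tilde e\|)=O(\ell_h\sqrt{\delta_h}).$$

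Thus (9) gives $\delta_h^{3/2}=O(\ell_h\Delta_h)$. As in (11),

$$\sqrt{\Delta_j}=O\big(\ell_j^{1/2}(\delta_j^{1/4}-\delta_{j+1}^{1/4})\big).$$

Summing over $j\ge h$ and using $\ell_j\le\ell_h$ gives $\ell_h=O(\ell_h^{1/2}\delta_h^{1/4})$. Hence $\ell_h=O(\sqrt{\delta_h})$, and then $\delta_h=O(\Delta_h)$. ∎

**Theorem 1.** Let Assumption 1 hold and let $z_{(0)}>0$. Then the iterates of (3) converge to a solution $z^*$ of (1). With $W$ and $\Gamma$ defined at $z^*$ by (12) and (13), the following hold.

1. The supremum (13) is attained at some $w$, and
$$\lim_{h\to\infty}h^2\big(J(z_{(h)})-J^*\big)=\Gamma,\qquad \lim_{h\to\infty}h\big(\nabla J(z_{(h)})-\nabla J(z^*)\big)=Hw.$$
If $H\succ0$, then $z_{(h)}=z^*+w/h+o(1/h)$.
2. If $W\ne0$, then $\Gamma>0$.
3. If $W=0$, then $\Gamma=0$, and there is $q\in(0,1)$ such that $\delta_{h+1}\le q\delta_h$ for all large $h$ and $\|z_{(h)}-z^*\|=O(q^{h/2})$.

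*Proof:* Convergence is Lemma 4. By (4), (14) and Lemma 7,

$$h^2\delta_h=O(h^2\rho^h)+\tfrac12(hHe)'H^\dagger(hHe)\to\tfrac12w'Hw=\Gamma.$$

The other claims of part 1 follow from Lemma 7. If $W_i>0$, a small positive multiple of the $i$th unit vector gives a positive value in (13). Part 3 follows from Lemma 8 and (14). ∎

A solution $\bar z$ is *strictly complementary* if $\bar z+g^*>0$. The next criterion depends on the problem alone, and not on the unknown limit.

**Corollary 1.** Let Assumption 1 hold. If (1) has a strictly complementary solution, then PQP converges linearly from every positive start. If it has none and $F$ has no zero entry, then from every positive start $\delta_h\sim\Gamma/h^2$ with $\Gamma>0$.

*Proof:* If $\bar z$ is strictly complementary, then $v=\bar z-z^*$ satisfies $v\in\mathcal C$, $Hv=0$ and $v_Z>0$. Since $\Gamma$ is finite, $W'v\le0$, so $W=0$. In the second case $Z$ is nonempty, and $W_i=D_i(z^*)=N_i(z^*)\ge|F_i|>0$ for $i\in Z$. ∎

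*Remark 2:* If the solution is unique, $\Gamma$ depends neither on the start nor on the diagonal of $\phi$. Tuning a diagonal shift therefore cannot change the leading term of the error when $\Gamma>0$.

Remark 5 of [1] suggests deleting small components. With a threshold in the spirit of [21], this restores a linear rate.

**Corollary 2.** Let Assumption 1 hold. Perform $h$ updates, fix at zero all components smaller than $h^{-1/4}$, and perform $h$ further updates on the others. The resulting cost error is $O(q^h)$ for some $q<1$ depending on the problem, $\phi$ and the start.

*Proof:* By (14), for large $h$ exactly the components in $S$ remain. If $S$ is empty, the result is $z^*$. Otherwise the reduced problem satisfies Assumption 1 and has the unconstrained minimizer $z_S^*>0$. On a small ball about this point, its matrix $K$ is bounded and $\delta=O(\|g_S\|^2)=O(E)$. By (7), each step taken from the ball contracts $\delta$ by a fixed factor and has length $O(\sqrt\delta)$. The thresholded points tend to $z_S^*$, so for large $h$ the subsequent iterates never leave the ball. ∎

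### C. Iteration bounds with line search

The line search step of [1] is

$$z\leftarrow z+\frac{\|p\|^2}{p'Hp}\,p,\qquad p=(\nabla J(z))^-, \tag{20}$$

with no change if $p=0$. If $p\ne0$, then $p'Hp>0$, because $J$ is bounded below on the cone. We use (20) at iterations $0,m,2m,\dots$, where $m\ge2$, and (3) at all other iterations.

Assume that the solution set is bounded, so that $\Lambda=\{z\ge0:J(z)\le J(z_{(0)})\}$ is compact. Let $r(z)$ be the distance to the solution set, and let $\theta$ be as in Lemma 1. Choose constants such that, on $\Lambda$,

$$\|D(z)\|\le\theta\beta,\qquad r(z)\le\bar r,\qquad J(z)-J^*\ge\tfrac\mu2r(z)^2.$$

A constant $\mu>0$ exists by (5) and Hoffman's bound. Put $\kappa=L/\mu$.

**Theorem 2.** Let Assumption 1 hold with (a), let $z_{(0)}>0$, and let $0<\varepsilon<\delta_0$. The method with line search satisfies $\delta_h\le\varepsilon$ for all $h\ge m(1+\min\{k_1,k_2\})$, where

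$$k_1=\frac{\beta\bar r+16L\bar r^2}{\varepsilon}+2\ln\frac{\delta_0}{\varepsilon},\qquad k_2=\beta\sqrt{\frac8{\mu\varepsilon}}+(32\kappa+2)\ln\frac{\delta_0}{\varepsilon}.$$

If also $H\succ0$, $\mu=\lambda_{\min}(H)$, and $\tau=\min_i(z_i^*+2g_i^*/\mu)>0$, then $\delta_h\le\varepsilon$ for all $h\ge m(1+k_3)$, where

$$k_3=\Big(\frac{2\beta}{\mu\tau}+32\kappa+2\Big)\ln\frac{\delta_0}{\varepsilon}.$$

*Proof:* Consider a line search and the update that follows it. Let $a$ and $b$ be the cost errors before and after this pair. Let $z$ be the intermediate point, and let $a_1,a_2\ge0$ be the two decreases, so that $a_1+a_2=a-b$.

The line search step $s$ satisfies $\|p\|^2\le2La_1$ and $s'Hs=2a_1$. Hence $g=\nabla J(z)$ satisfies

$$\|g^-\|\le\|p\|+\|Hs\|\le\sqrt{8La_1}.$$

Let $\bar z$ be the solution nearest to $z$, and put $e=z-\bar z$ and $r=\|e\|$. Since $e^+\le z$,

$$X:=\frac1\theta\sum_iD_i(e_i^+)^2/z_i\le\beta r.$$

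By (4), (7) and the Cauchy–Schwarz inequality,

$$a-a_1\le(g^+)'e^++\|g^-\|r\le\sqrt{a_2X}+\sqrt{8La_1}\,r.$$

Using $a_1\le\sqrt{a_1a}$ and Cauchy–Schwarz again,

$$a^2\le(a-b)\big(X+16Lr^2+2a\big). \tag{21}$$

The last factor is at most $\omega(a)$ for each of

$$\omega(t)=\beta\bar r+16L\bar r^2+2t,\qquad \omega(t)=\beta\sqrt{2t/\mu}+(32\kappa+2)t.$$

In the positive definite case, considering $z_i^*>0$ and $z_i^*=0$ separately gives

$$\frac{(e_i^+)^2}{z_i}\le\frac2{\mu\tau}\Big(g_i^*z_i+\frac\mu2e_i^2\Big).$$

By (4), $X\le2\beta a/(\mu\tau)$, so we may also take $\omega(t)=(2\beta/(\mu\tau)+32\kappa+2)t$.

In all three cases $\omega(t)/t^2$ is decreasing, so (21) implies $1\le\int_b^a\omega(t)t^{-2}\,dt$ whenever $b>0$. The intervals $(b,a)$ of different pairs are disjoint. Therefore $\delta_{km}>\varepsilon$ implies

$$k\le\int_\varepsilon^{\delta_0}\omega(t)\,t^{-2}\,dt.$$

The three integrals are at most $k_1$, $k_2$ and $k_3$, respectively. ∎

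*Remark 3:* The exponent of $\varepsilon$ in $k_2$ cannot be improved. Let $H\succ0$ and $W_i>0$ at the unique solution, and suppose $\delta_h=o(h^{-2})$. Then both $g_i$ and $z_i$ are $o(1/h)$. The line search never decreases $z_i$, and (3) multiplies it by $1-o(1/h)$. So eventually $z_i\ge h^{-1/2}$, a contradiction.

## III. Constrained Linear MPC

For a given state, the MPC problem has the form

$$\min_U\ J_p(U)=\tfrac12U'Q_pU+F_p'U\quad\text{s.t.}\quad G_pU\le K_p,$$

with $Q_p\succ0$ and, if feasible, a unique solution $U^*$. As in [1], PQP is applied to the dual. This is (1) with

$$H=G_pQ_p^{-1}G_p',\qquad F=K_p+G_pQ_p^{-1}F_p.$$

The primal iterate is $U_{(h)}=-Q_p^{-1}(F_p+G_p'z_{(h)})$. The set $Z$ consists of the active constraints whose limiting multiplier is zero.

**Corollary 3.** Let the dual satisfy Assumption 1. For the update (3), $h(U_{(h)}-U^*)$ converges to the solution $u$ of

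$$\min_u\ \tfrac12u'Q_pu\quad\text{s.t.}\quad[G_pu]_S=0,\quad[G_pu]_Z\le-W_Z, \tag{22}$$

and the optimal value of (22) is $\Gamma$.

*Proof:* Put $u=-Q_p^{-1}G_p'w$. Then

$$\|h(U_{(h)}-U^*)-u\|_{Q_p}^2=(he-w)'H(he-w)\to0.$$

Since $G_pu=-Hw$, the conditions on $w$ in the proof of Lemma 7 are the optimality conditions of (22), with multiplier $w$. Also $u'Q_pu=w'Hw$. ∎

Now suppose that a point with $G_p\bar U\le K_p-s\mathbf 1$, $s>0$, is known. Put $J_d=J+\frac12F_p'Q_p^{-1}F_p$. Evaluating the Lagrangian at $\bar U$ gives $-J_d(z)\le J_p(\bar U)-s\|z\|_1$. Hence, on $\Lambda$,

$$\|z\|_1\le R:=\big(J_p(\bar U)+J_d(z_{(0)})\big)/s.$$

So condition (a) holds, and $\phi=0$ is admissible if $G_p$ has no zero row.

For the diagonal shift $\phi_{ii}\ge[H^-\mathbf 1]_i$ of [1], we have $K\succeq H$ by [1, Lemma 2], so $\theta=1/2$. The bound $k_1$ can then be evaluated before solving the problem, using

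$$\bar r=2R,\qquad \beta=2\big(\|H^++\phi\|R+\|F^+\|\big),\qquad \delta_0\le sR.$$

By (4), $\delta_h\le\varepsilon$ implies $\|U_{(h)}-U^*\|_{Q_p}^2\le2\varepsilon$.

## IV. Case Studies

In the first two studies, $H=\begin{bmatrix}1&a\\a&1\end{bmatrix}$ with $0<a<1$, and $\phi=0$. This choice satisfies the hypothesis of [1].

### A. A degenerate solution

For $F=-(1,a)'$ we have $z^*=(1,0)'$, $g^*=0$ and $W=(0,a)'$. From every positive start, Theorem 1 gives

$$h(z_{(h)}-z^*)\to\frac a{1-a^2}\begin{bmatrix}-a\\1\end{bmatrix},\qquad h^2\delta_h\to\frac{a^2}{2(1-a^2)}.$$

Thus the linear rate asserted in [1, Remark 3] does not hold in general, even for positive definite Hessians.

### B. An interior solution

For $F=-(1+a)\mathbf 1$ we have $z^*=\mathbf 1$, and convergence is linear. The ratio $t=z_1/z_2$ obeys

$$t_{h+1}-1=\frac{a(t_h+1)}{t_h+a}\,(t_h-1).$$

The asymptotic factor is $2a/(1+a)=1-1/\kappa$, where $\kappa$ is the condition number of $H$. So the square-root dependence suggested by the tests reported in [1] does not hold in general.

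The point $(1+a,0)'$ is a non-optimal fixed point at which (3) is continuous. Nearby starts remain close to it for arbitrarily many iterations. Hence no bound that depends on the start only through its cost, as in Theorem 2, holds without the line search.

### C. Role of the hypotheses

For $H=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}$, $F=0$ and $\phi=I$, the unique solution $0$ is degenerate. However, $W=0$ and convergence is linear. So the condition on $F$ in Corollary 1 cannot be dropped.

For $H=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, $F=0$ and $\phi=0$, the update exchanges the two components forever. So conditions (a) and (b) cannot both be dropped.

## V. Conclusions

Under Assumption 1, PQP converges to a solution either linearly or with cost error asymptotic to $\Gamma/h^2$, where $\Gamma>0$ is given by (13). The denominators at the degenerate indices decide which case occurs. For bounded solution sets, the periodic line search yields explicit iteration bounds, answering the question left in [1] for that variant. These bounds do not improve on those of accelerated projection methods [2], and the linear rates in Theorem 1 and Corollary 2 have non-explicit constants. The exact asymptotic constant in the presence of line searches remains to be determined.
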